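# Ordering of Gilbert-Elliott channels for remote estimation with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one Gilbert-Elliott channel is better than another for remote estimation with costly transmissions and unit-delay state feedback. Better means that the optimal long-run cost is no larger for every first-order autoregressive source with symmetric unimodal noise, every even and increasing distortion, and every transmission price. When the lag-one correlations of the two channels add up to at least $-1$, we show that two elementary conditions are necessary and sufficient: the better channel has shorter outages, and its one-step success forecast is larger in the increasing convex order. The constant $-1$ cannot be lowered, even for Gaussian sources. At a fixed loss rate, it follows that a negatively correlated channel is never worse than a memoryless one, whereas no two distinct positively correlated channels are comparable. The proof uses a recursion for the tails of the estimation error, which reduces the comparison to finding an invariant polytope in $\mathbb R^4$.

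## I. Introduction

### A. Motivation and literature overview

A sensor tracks a Markov process and pays a price for each packet that it sends to a remote estimator. The link alternates at random between an ON state and an OFF state, and the sensor learns the state one step late. Suppose that a designer must choose between two such links before knowing the source, the distortion function, or the price. When is one of the links certain to be the right choice?

The optimal way to use a *given* link is well understood. For autoregressive sources, a threshold transmitter and a Kalman-like estimator are jointly optimal over an ideal channel [3], [4]. Chakravorty and Mahajan [1] proved this for the Gilbert-Elliott channel with feedback. Power control over Markovian channels is treated in [2], [5], and partially observed channels in [6], [7]. The monotonicity results in [2], [6], [7] compare different states, or beliefs, of one channel. They do not compare different channels.

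Channel memory has two effects on such a comparison:

- (F1) It changes the length of the outages, during which the error grows.
- (F2) It makes the next state predictable, so that fewer packets are wasted.

Effect (F1) has been studied for transmitters that pay no price. It governs the stability of Kalman filtering with Markovian losses [8] and the growth of the age of information with channel memory [9]. Effect (F2) is akin to the gain in capacity due to memory [10]. With costly transmissions the two effects interact, because the error that triggers a transmission is correlated with the channel state.

Comparisons that hold for a whole class of decision problems go back to Blackwell [11] and Shannon [12]; Eckford [13] orders finite-state Markov channels by mutual information. The usual argument lets the better channel simulate the worse one. In our setting this means discarding ON slots, which cannot relate two different channels with the same loss rate. To our knowledge, the ordering of channels induced by remote estimation has not been characterized.

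We show that (F1) and (F2) can be tested separately. If one channel is at least as good as another for free transmissions and for white sources, then it is at least as good for all sources and prices. This holds whenever the two correlation coefficients add up to at least $-1$, and it fails for pairs arbitrarily close to that boundary.

### B. The communication system

We use the autoregressive model of [1].

*1) Source model:* We have $X_0=0$ and $X_{t+1}=aX_t+W_t$, where $a\in\mathbb R$ and the $W_t$ are i.i.d. with a symmetric unimodal density $\mu$.

*2) Channel model:* The state $S_t\in\{0,1\}$, where $1$ means ON, is a stationary Markov chain that is independent of the source. We identify its transition matrix $Q$ with the pair
$$p=Q_{01}\in(0,1],\qquad q=Q_{11}\in[0,1).$$
The ON probability and the lag-one correlation are
$$\pi=\frac{p}{p+1-q},\qquad \rho=q-p .$$
We will often use the identities
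$$c:=(1-\pi)p=\pi(1-q),\qquad p=\pi(1-\rho),\qquad q=\pi+(1-\pi)\rho. \tag{1}$$
A prime always refers to a second channel $Q'$.

*3) The transmitter:* At time $t$ it either sends $X_t$ at price $\lambda\ge0$ ($U_t=1$) or stays silent ($U_t=0$). A packet is *delivered* if $U_tS_t=1$.

*4) The receiver:* It outputs $\hat X_t$ and incurs the distortion $d(X_t-\hat X_t)$. The function $d$ is even and non-decreasing on $\mathbb R_{\ge0}$, with $d(0)=0$ and $\mathbb E\,d(X_t)<\infty$ for all $t$.

We call $(a,\mu,d,\lambda)$ a *task*. A task is *Gaussian* if $\mu$ is the standard normal density.

### C. Information structure and problem formulation

The estimate $\hat X_t$ may depend on $S_{0:t}$ and on the packets delivered up to time $t$. The decision $U_t$ may depend on $(X_{0:t},U_{0:t-1},S_{0:t-1})$, which determines all past acknowledgments. Since $X_0$ is known, we take $U_0=0$. For a given task, define
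$$J_T(Q)=\inf\ \mathbb E\sum_{t=1}^T\big[\lambda U_t+d(X_t-\hat X_t)\big],\qquad J(Q)=\lim_{T\to\infty}\frac{J_T(Q)}{T},$$
where the infimum is over all transmission and estimation strategies. Theorem 3 shows that the limit exists in $[0,\infty]$. We write $Q\succeq Q'$ if $J(Q)\le J(Q')$ for every task.

**Problem 1.** *Determine the pairs of channels for which $Q\succeq Q'$.*

We use one earlier result.

**Lemma 1** ([1, Theorem 2]; see also [2, Theorem 2]). *For every finite horizon, the infimum defining $J_T(Q)$ is unchanged if the estimator is fixed as follows: $\hat X_0=0$, $\hat X_t=X_t$ when a packet is delivered, and $\hat X_t=a\hat X_{t-1}$ otherwise.*

## II. Main results

### A. Characterization of the ordering

When it chooses $U_t$, the transmitter's forecast of success is $Q_{S_{t-1}1}$. Define
$$\Gamma(\theta)=\mathbb E\,(Q_{S_{t-1}1}-\theta)^+=(1-\pi)(p-\theta)^++\pi(q-\theta)^+ ,$$
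and consider two tests:

- **(T1)** $p\ge p'$.
- **(T2)** $\Gamma(\theta)\ge\Gamma'(\theta)$ for all $\theta\in[0,1]$.

Test (T1) compares the mean outage lengths $1/p$ and $1/p'$. Test (T2) compares the forecasts in the increasing convex order [14]. Since $\Gamma$ is piecewise linear and $\Gamma'$ is convex and non-increasing, it suffices to check (T2) at $\theta\in\{0,p,q\}$.

**Theorem 1.** *In Problem 1:*

1. *Necessity: If $J(Q)\le J(Q')$ for every Gaussian task with $\lambda=0$ or $a=0$, then (T1) and (T2) hold.*
2. *Sufficiency: If (T1) and (T2) hold and $\rho+\rho'\ge-1$, then $Q\succeq Q'$.*

The proof is in Section IV. The restriction on $\rho+\rho'$ is needed, and its constant is the best possible.

**Theorem 2.** *For $0<r\le1/8$, let*
$$(p,q)=(1,\,1-r),\qquad (p',q')=\Big(\frac1{1+r-r^2},\,0\Big).$$
*Then (T1) and (T2) hold and $-1-2r^2<\rho+\rho'<-1$, but $J(Q)>J(Q')$ for some Gaussian task.*

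The proof is in Section V.

**Remark 1.** The condition $\rho+\rho'\ge-1$ holds if either channel has non-negative correlation, or if both correlations are at least $-1/2$. The excluded parameters $(p,q,p',q')$ form a simplex of volume $1/24$.

### B. Effect of channel memory

**Corollary 1.** *Let $Q\ne Q'$, $\pi=\pi'$, and $\rho+\rho'\ge-1$. Then $Q\succeq Q'$ if and only if*
$$q\le\min(p',q')\quad\text{and}\quad\max(p',q')\le p.$$
*In particular, at a fixed loss rate:*

1. *Every negatively correlated channel is at least as good as the memoryless channel.*
2. *For every task, $J$ is non-decreasing in $\rho$ over the feasible values in $[-1/2,0]$.*
3. *Any two distinct channels with non-negative correlation are incomparable.*

**Corollary 2.** *Let $I_b$ be the memoryless channel with $p=q=b\in(0,1)$. For every channel $Q$,*
$$Q\succeq I_b\iff b\le\min(p,\pi),\qquad I_b\succeq Q\iff b\ge\max(p,q).$$

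Corollary 2 gives the tightest task-independent bounds on a Gilbert-Elliott channel in terms of i.i.d. packet drops.

**Remark 2.** Making ON states more persistent can raise the cost. We have $\Gamma(1/2)=1/4$ for $(p,q)=(1,0)$, but $\Gamma(1/2)=1/6$ for $(p,q)=(1,1/2)$. Hence the second channel is strictly worse for some task.

### C. A two-parameter formula for the optimal performance

Theorem 1 rests on a formula for $J$ in which the source and the channel act separately. For $x=(x_0,x_1)\in\mathbb R^2$, write
$$\ell_b(x)=(1-b)x_0+bx_1 .$$
Let $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. Vector inequalities are componentwise.

Let $w$ be the state with the lower forecast: $w=1$ if $\rho\le0$, and $w=0$ if $\rho>0$. For $u\in[0,1]^2$, define the *channel map*
$$\Psi_u(x)=\Big(\ell_p(x),\ \max\big\{0,\ Q_{1w}(x_w-u_w),\ \ell_q(x-u)\big\}\Big). \tag{2}$$
It maps $[0,1]^2$ into itself. For bounded measurable $F\colon\mathbb R_{\ge0}\to\mathbb R^2$, define the *source operator*
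$$(\mathcal PF)(k)=\mathbb P(|W_0|>k)\,\mathbf 1+\int_0^\infty|a|\big[\mu(k-|a|e)-\mu(k+|a|e)\big]F(e)\,de. \tag{3}$$
Set $F^u_0\equiv\mathbf 0$ and $F^u_t(k)=\Psi_u\big((\mathcal PF^u_{t-1})(k)\big)$. Both maps are monotone, so $F^u_t$ increases to a limit $F^u_\infty$. Finally, let $\nu$ be the measure on $\mathbb R_{\ge0}$ with $\nu([0,e))=d(e-)$ for $e>0$.

**Theorem 3.** *For every channel and task, $J(Q)$ exists and equals $\min_{u\in[0,1]^2}C(u)$, where*
$$C(u)=\lambda\,\ell_\pi(u)+\int\ell_\pi\big(F^u_\infty(k)\big)\,\nu(dk).$$

The idea is to describe a strategy by its probability $u_s$ of transmitting after channel state $s$, instead of by its thresholds.

## III. Proof of the performance formula

### A. Tails of the error process

Fix the estimator of Lemma 1. The errors before and after transmission satisfy
$$E^+_0=0,\qquad E_t=aE^+_{t-1}+W_{t-1},\qquad E^+_t=(1-U_tS_t)E_t .$$
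For any transmission strategy, define vectors $G_t(k)$, $F_t(k)$, and $u_t$ by
$$G_{t,s}(k)=\mathbb P(|E_t|>k\mid S_{t-1}=s),\qquad F_{t,s}(k)=\mathbb P(|E^+_t|>k\mid S_t=s),$$
and $u_{t,s}=\mathbb P(U_t=1\mid S_{t-1}=s)$. Since $E_t$ has a density, $E_t^+$ has no atom other than $0$. The expected cost at time $t$ is therefore
$$\lambda\,\ell_\pi(u_t)+\int\ell_\pi(F_t(k))\,\nu(dk). \tag{4}$$

**Property 1.** *We have $G_t=\mathcal PF_{t-1}$. Moreover, $(\mathcal PF)(k)$ is a weighted average of $\mathbf 0$, $\mathbf 1$, and the values of $F$, with weights that depend only on $(a,\mu,k)$.*

*Proof.* The function $H_k(e)=\mathbb P(|ae+W_0|>k)$ is even and absolutely continuous. Its derivative for $e\ge 0$ is the kernel in (3), which is non-negative because $\mu$ is symmetric and unimodal. The noise $W_{t-1}$ is independent of $(E^+_{t-1},S_{t-1})$, so
$$G_{t,s}(k)=\mathbb E\big[H_k(|E^+_{t-1}|)\mid S_{t-1}=s\big].$$
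Fubini's theorem gives the first claim. The weights in (3) add up to $H_k(\infty)\le1$, and we assign the remaining weight to $\mathbf 0$. ∎

**Property 2.** *Every strategy satisfies $F_t(k)\ge\Psi_{u_t}(G_t(k))$. Conversely, given $u\in[0,1]^2$ and any rules before time $t$, there is a rule at time $t$ with $\mathbb P(U_t=1)=\ell_\pi(u)$ and $F_t(k)\le\Psi_u(G_t(k))$ for all $k$.*

*Proof.* Given $S_{t-1}$, the state $S_t$ is independent of $(E_t,U_t)$. By (1), the chain is reversible. Hence
$$F_t(k)=\big(\ell_p(G_t(k)),\ \ell_q(\tilde G(k))\big),\qquad \tilde G_s(k):=\mathbb P(|E_t|>k,\,U_t=0\mid S_{t-1}=s).$$
The first claim follows from $\tilde G_s(k)\ge(G_{t,s}(k)-u_{t,s})^+$.

For the converse, we transmit when $|E_t|>k_{S_{t-1}}$, which gives $\tilde G_s(k)=(G_{t,s}(k)-G_{t,s}(k_s))^+$. The function $G_t$ decreases continuously from $\mathbf 1$ to $\mathbf 0$. Choose $k^*\in[0,\infty]$ such that $u^*=G_t(k^*)$ satisfies $\ell_\pi(u^*)=\ell_\pi(u)$.

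If $u^*_w>u_w$, then $u^*_{1-w}<u_{1-w}$, and we can choose $k_w\ge k^*\ge k_{1-w}$ with $G_{t,s}(k_s)=u_s$. For each $k$, the number $\ell_q(\tilde G(k))$ is then one of the three terms in (2).

If $u^*_w\le u_w$, take $k_0=k_1=k^*$. Then $\ell_q(\tilde G(k))=(\ell_q(G_t(k)-u^*))^+$. The vector $\xi=u^*-u$ satisfies $\ell_\pi(\xi)=0$ and $\xi_w\le0\le\xi_{1-w}$. So $\ell_q(\xi)=(1-\pi)\rho(\xi_1-\xi_0)\ge0$, and hence $\ell_q(\tilde G(k))\le(\ell_q(G_t(k)-u))^+$. ∎

### B. Proof of Theorem 3

Fix $u$ and use the rule of Property 2 at every time. By induction, $F_t\le F^u_t\le F^u_\infty$. Then (4) gives $J_T(Q)/T\le C(u)$ for all $T$ and $u$.

For the lower bound, take for each $T$ a strategy with cost at most $J_T(Q)+1$. Let $\bar F$ and $\bar u$ be the averages of $F_t$ and $u_t$ over $1\le t\le T$. The operator $\mathcal P$ is affine, and each component of $\Psi_u(x)$ is jointly convex in $(u,x)$. The average of $F_0,\dots,F_{T-1}$ is at least $\bar F-\mathbf 1/T$. Properties 1 and 2 and Jensen's inequality therefore give
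$$\bar F\ge\Psi_{\bar u}\circ\mathcal P(\bar F-\mathbf 1/T).$$
Both maps are monotone and $1$-Lipschitz in the supremum norm. Starting from $\bar F\ge\mathbf 0$, induction on $j$ yields $\bar F\ge F^{\bar u}_j-(j/T)\mathbf 1$.

Pass to a subsequence along which $J_T(Q)/T$ tends to its lower limit and $\bar u$ tends to some $u$. For fixed $j$ and $k$, the vector $F^u_j(k)$ is continuous in $u$. Thus $\liminf\bar F\ge F^u_j$ for every $j$, and so $\liminf\bar F\ge F^u_\infty$. By (4) and Fatou's lemma, $\liminf J_T(Q)/T\ge C(u)$. Together with the upper bound, this shows that the limit exists and that $u$ minimizes $C$. ∎

## IV. Proof of the characterization of the ordering

### A. Necessity of the two tests

Take a Gaussian task with $\lambda=0$ and $d(e)=e^2$. Since $\Psi_u$ is non-increasing in $u$, the choice $u=\mathbf 1$, which means always transmitting, is optimal. For $0\le j<t$, the term $a^jW_{t-1-j}$ then appears in $E_t^+$ exactly when $S_{t-j}=\dots=S_t=0$. This gives the familiar expression (cf. [8])
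$$J(Q)=(1-\pi)\sum_{j\ge0}\big(a^2(1-p)\big)^j .$$
If $p<p'$, then $a^2=1/(1-p)$ gives $J(Q)=\infty>J(Q')$. So (T1) is necessary.

Next take $a=0$ and $d(e)=\mathbb 1\{|e|>1\}$. The time slots decouple. When $|X_t|>1$, the best expected cost is $\min\{1,\lambda+1-Q_{S_{t-1}1}\}$; otherwise it is zero. Thus $J(Q)=\mathbb P(|W_0|>1)(1-\Gamma(\lambda))$, and (T2) is necessary. ∎

### B. Invariant sets and their properties

In the rest of this section, $x,y\in[0,1]^2$ are tail vectors for $Q$ and $Q'$, and
$$x^+=\Psi_u(x),\qquad y^+=\Psi'_{u'}(y).$$
A superscript $+$ on a named function of $(x,y)$ denotes its value at $(x^+,y^+)$. On a parenthesized expression it denotes the positive part. Put $M_u(x)=\ell_q(x)-x^+_1$, so that
$$M_u(x)=\begin{cases}\min\{\ell_q(x),\ (1-q)x_0+qu_1,\ \ell_q(u)\},&\rho\le0,\\ \min\{\ell_q(x),\ (1-q)u_0+qx_1,\ \ell_q(u)\},&\rho>0.\end{cases} \tag{5}$$

**Property 3.** *We have*
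$$\ell_\pi(x^+)=\ell_\pi(x)-\pi M_u(x),\qquad x^+_0-x^+_1=M_u(x)+\rho(x_0-x_1). \tag{6}$$
*If $\rho>0$, then $\Psi_u$ preserves the condition $x_0\ge x_1$. If $\rho\le0$, it preserves the condition $0\le x_0-x_1\le\ell_q(u)$.*

*Proof.* The identities follow from (1) and (2). The claim for $\rho>0$ follows from $M_u(x)\ge0$. For $\rho\le0$, the stated condition and (5) give
$$\ell_q(u)\ge M_u(x)\ge(1-q)(x_0-x_1)\ge-\rho(x_0-x_1),$$
and the claim follows from (6). ∎

Call a closed convex set $\mathcal K\subset[0,1]^2\times[0,1]^2$ a *comparison set* for $(u,u')$ if:

- it contains $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$;
- it is invariant under $(x,y)\mapsto(x^+,y^+)$;
- $\ell_\pi(x)\le\ell_{\pi'}(y)$ on $\mathcal K$.

This definition does not involve the task.

**Lemma 2.** *Suppose that for every $u'\in[0,1]^2$ there are $u\in[0,1]^2$ with $\ell_\pi(u)=\ell_{\pi'}(u')$ and a comparison set for $(u,u')$. Then $Q\succeq Q'$.*

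*Proof.* Fix a task and let $u'$ minimize $C'$. Run the recursions of Section II-C for $(Q,u)$ and $(Q',u')$ side by side. The pair of iterates starts at $(\mathbf 0,\mathbf 0)\in\mathcal K$ for every $k$. By Property 1, the source operator averages both members of the pair with the same weights, so it keeps the pair in $\mathcal K$. The channel maps do so by invariance. Hence the pair of limits lies in $\mathcal K$ for every $k$, and $C(u)\le C'(u')$. Theorem 3 completes the proof. ∎

### C. Four comparisons

The first comparison is the standard simulation argument.

**Lemma 3.** *If $p'\le\min(p,q)$ and $q'\le q$, then $Q\succeq Q'$.*

*Proof.* Give both terminals shared randomness that is independent of the source and the channel. Since $\pi'\le\pi$, they can generate $S'_0\le S_0$ with mean $\pi'$. For $t\ge1$, set $S'_t=0$ if $S_t=0$. Otherwise, set $S'_t=1$ with probability $Q'_{S'_{t-1}1}/Q_{S_{t-1}1}$. This ratio is at most $1$ because $S'_{t-1}\le S_{t-1}$.

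Then $S'$ is a stationary chain with matrix $Q'$. By discarding packets when $S'_t=0$, the terminals can run any strategy designed for $Q'$. Some realization of the shared randomness does at least as well as the average, so $J_T(Q)\le J_T(Q')$. ∎

**Lemma 4.** *If $\rho\le0<\rho'$ and (T2) holds, then $Q\succeq Q'$.*

*Proof.* Fix $u'$ and put $N=\ell_{\pi'}(u')$. For $v\ge0$, define
$$\phi(v)=\min\{\pi v,\ cv+\pi qu_1,\ \pi\ell_q(u)\},\qquad \phi'(v)=\min\{\pi'v,\ c'u'_0+\pi'q'v,\ \pi'\ell_{q'}(u')\}.$$
We first find $u$ with $\ell_\pi(u)=N$ and $\phi\ge\phi'$. Note that $q\le\pi$ and $q'\ge\pi'$, and that (T2) at $\theta=0$ gives $\pi\ge\pi'$.

If $u'_1\le u'_0$, take $u=N\mathbf 1$. Since $\ell_{q'}(u')\le N$, we have $\phi(v)=\pi\min(v,N)\ge\phi'(v)$.

If $u'_1>u'_0$, define
$$(\alpha,\theta)=\begin{cases}\big((\pi'/(1-\pi),\,0),\ p\big),&\pi'\le1-\pi,\\ \big((1,\,(\pi+\pi'-1)/\pi),\ q\big),&\pi'>1-\pi.\end{cases}$$
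In both cases $1\ge\alpha_0\ge\alpha_1\ge0$ and $\ell_\pi(\alpha)=\pi'$. Moreover, by (T2),
$$\pi\ell_q(\alpha)=\Gamma(\theta)+\pi'\theta\ge\Gamma'(\theta)+\pi'\theta\ge\pi'q'.$$
Take $u=u'_0\mathbf 1+(u'_1-u'_0)\alpha$, so that $\ell_\pi(u)=N$. Then $\phi(u'_0)=\pi u'_0\ge\phi'(u'_0)$, and
$$\phi(u'_1)=\pi\ell_q(u)\ge\pi'u'_0+(u'_1-u'_0)\pi'q'=\phi'(u'_1).$$
The function $\phi'$ is affine on $[0,u'_0]$ and on $[u'_0,u'_1]$, and is constant afterwards. The function $\phi$ is concave and non-decreasing, and both vanish at $0$. Hence $\phi\ge\phi'$.

Now let $\mathcal K$ be defined by
$$0\le x_0-x_1\le\ell_q(u),\qquad y_0\ge y_1,\qquad \bar x:=\ell_\pi(x)\le\bar y:=\ell_{\pi'}(y).$$
It contains $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$. The first two conditions are preserved by Property 3. Together with (5), they give $\pi M_u(x)\ge\phi(\bar x)$ and $\pi'M'_{u'}(y)\le\phi'(\bar y)$. Since $v-\phi(v)$ is non-decreasing, (6) gives
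$$\bar x^+\le\bar x-\phi(\bar x)\le\bar y-\phi(\bar y)\le\bar y-\phi'(\bar y)\le\bar y^+ .$$
So $\mathcal K$ is a comparison set, and Lemma 2 applies. ∎

In the last two comparisons $\rho,\rho'\le0$. We write
$$r=-\rho,\quad r'=-\rho',\quad z=y_0-y_1,\quad m=\ell_{q'}(u'),\quad M=M'_{u'}(y).$$
By (5) and (6), $M\le m$ and $z^+=M-r'z$.

**Lemma 5.** *If $\pi=\pi'$, $0\le r'\le r$, and $r+r'\le1$, then $Q\succeq Q'$.*

*Proof.* We may assume $r>0$. Put $\omega=r'/r$ and $\Lambda y=\omega y+(1-\omega)\ell_\pi(y)\mathbf 1$. By (1),
$$\ell_\pi(\Lambda y)=\ell_\pi(y),\qquad \ell_p(\Lambda y)=\ell_{p'}(y),\qquad \ell_q(\Lambda y)=\ell_{q'}(y).$$
Take $u=\Lambda u'$, so that $\ell_\pi(u)=\ell_\pi(u')$ and $\ell_q(u)=m$. Let $\mathcal K$ be defined by $0\le z\le m$ and
$$x_0\le y_0,\qquad \ell_\pi(x)\le\ell_\pi(y),\qquad x_1\le(\Lambda y)_1 . \tag{7}$$
It contains $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$. By Property 3, it remains to show that (7) is preserved.

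Since $p\ge\pi$, the functional $\ell_p$ is a convex combination of $\ell_\pi$ and $\ell_1$. Hence $x^+_0\le\ell_p(\Lambda y)=y^+_0$.

Suppose that $x^+_1$ equals $0$ or $q(x_1-u_1)$. Put $\xi=y-u'$ and $b=\omega+(1-\omega)\pi\in[q',1]$. Since $q\le q'$,
$$q(x_1-u_1)\le q\,\ell_b(\xi)\le\max\{0,\ q'\xi_1,\ \ell_{q'}(\xi)\}=y^+_1 .$$
Thus $x^+\le y^+$. Also $y^+_1\le(\Lambda y^+)_1$ because $z^+\ge0$. So (7) is preserved.

Otherwise $x^+_1=\ell_q(x)-m$, and (6) gives $\ell_\pi(x^+)=\ell_\pi(x)-\pi m\le\ell_\pi(y^+)$. Since $\ell_q$ is a convex combination of $\ell_0$ and $\ell_\pi$,
$$x^+_1\le\ell_q(y)-m=\ell_\pi(y)+(1-\pi)rz-m .$$
Applying the monotone map $\Lambda$ to $y^+\ge(\ell_{p'}(y),\ell_{q'}(y)-m)$ gives
$$(\Lambda y^+)_1\ge\ell_\pi(y)-\pi m-(1-\pi)\omega(m-r'z).$$
Subtracting, we obtain
$$(\Lambda y^+)_1-x^+_1\ge(1-\pi)(1-\omega)\big[m-(r+r')z\big]\ge0 .$$
So $\mathcal K$ is a comparison set, and Lemma 2 applies. ∎

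The last comparison concerns pairs that satisfy
$$\epsilon:=q-q'>0,\qquad \pi=(1+\epsilon)\pi'. \tag{8}$$
Put $\Delta=\pi-\pi'=\epsilon\pi'$ and $\beta=1-p'$. From (1) and (8),
$$c'=c+q\Delta,\qquad \pi'(1-\pi)(r'-r)=(1-\pi)p'-\pi'(1-q)=\Delta\beta . \tag{9}$$
In particular, (8) implies $r\le r'$.

**Lemma 6.** *If $r,r'\ge0$, $r+r'\le1$, and (8) holds, then $Q\succeq Q'$.*

*Proof.* Write $u'=(u_0,v)$. Take $u=(u_0,u_1)$ with $\pi u_1=\Delta u_0+\pi'v$. Then $\ell_\pi(u)=\ell_{\pi'}(u')$.

*Step 1: A change of variables.* Define linear functions $\sigma$ and $\tau$ of $(x,y)$ by
$$(1-\pi)x_0=(1-\pi)y_0-\Delta(\sigma-\tau),\qquad \pi x_1=\Delta y_0+\pi'y_1-\Delta\tau. \tag{10}$$
Then $\Delta\sigma=\ell_{\pi'}(y)-\ell_\pi(x)$. Put
$$L=(1-p)\sigma+r\tau,\qquad n=y_1+(\pi'y^+_1-\pi x^+_1)/\Delta .$$
We have $y^+_0=y_1+\beta z$ and $(1-\pi)x^+_0=(1-p)(1-\pi)x_0+(1-q)\pi x_1$. Substituting (10) and using (9) gives $\sigma^+-\tau^+=L-\beta z$. Therefore
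$$\tau^+=n+\beta z,\qquad \sigma^+=n+L. \tag{11}$$

Define the non-negative quantities
$$n_0=v+q(u_0-y_0)^+,\qquad n_1=v+(m-M)/\epsilon .$$
There are three cases, one for each term in (2):

- (a) $x^+_1=0$. Then $n\ge y_1$.
- (b) $x^+_1=q(x_1-u_1)$. Then $n\ge n_0+q\tau$.
- (c) $x^+_1=\ell_q(x-u)$. Then $n=n_1+p\sigma-r\tau$.

Case (a) is immediate. In case (b), (10) gives
$$\pi x^+_1=q\big[\Delta(y_0-u_0)+\pi'(y_1-v)-\Delta\tau\big].$$
The claim follows from $c'\ge q\Delta$ and the bound
$$y^+_1\ge q'(y_1-v)+(1-q')(y_0-u_0)^+, \tag{12}$$
which always holds by (2). In case (c), (9) and (10) give
$$\pi x^+_1=\pi'\ell_{q'}(y-u')+\Delta(y_1-v-p\sigma+r\tau),$$
and the claim follows from $y^+_1=\ell_{q'}(y-u')+m-M$.

*Step 2: The comparison set.* Let $\gamma=\max(q,1-p)$ and $\eta=(\gamma-q)/p\ge0$. Since $r\le r'$, we have $r\le1/2$. Hence
$$\gamma\ge\tfrac{1-r}{2}\ge\tfrac14,\qquad r\eta\le p\eta\le1-p,\qquad \eta\gamma=\eta(1-p),\qquad q+\eta\ge\gamma. \tag{13}$$
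Put
$$V=\tau+\eta\sigma,\qquad R=\beta z+(p+\eta)\sigma-r\tau .$$
Let $\mathcal K$ be the polytope defined by:

- (K1) $0\le z\le m$.
- (K2) $\sigma\ge0$ and $V\ge0$.
- (K3) $q'y_0-y_1\le q'v+(q'\beta/p')(u_0-y_0)$.
- (K4) $q'y_0\le(1+\beta)(q'V+y_1)$.
- (K5) $R\ge\beta(2z-m)$ and $R\ge0$.

Since $q'\le p'$, we have $q'\beta/p'\le1-q'$. At $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$ we have $\sigma=\tau=z=0$, so both points lie in $\mathcal K$. By (K2), $\ell_\pi(x)\le\ell_{\pi'}(y)$ on $\mathcal K$. It remains to prove invariance. Fix $(x,y)\in\mathcal K$. Condition (K1) is preserved by Property 3.

*Step 3: (K2) is preserved.* By (13) and (K2), $L\ge rV\ge0$ and $(1-p)\sigma+p\tau\ge pV\ge0$. Then (11) gives
$$\begin{aligned}
\text{(a)}\quad&\sigma^+\ge y_1+rV, &&V^+\ge\beta z+y_1;\\
\text{(b)}\quad&\sigma^+\ge n_0+(1-p)\sigma+p\tau\ge n_0, &&V^+\ge\beta z+n_0+\gamma V;\\
\text{(c)}\quad&\sigma^+=\sigma+n_1, &&V^+\ge R+n_1 .
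\end{aligned} \tag{14}$$
In (b) we used $q\tau+\eta[(1-p)\sigma+p\tau]=\gamma V$. All the right-hand sides are non-negative.

*Step 4: (K3) and (K4) are preserved.* By (12) and $y^+_0=y_1+\beta z=y_0-p'z$,
$$\begin{aligned}q'y^+_0-y^+_1&\le q'v+q'\beta z-(1-q')(y_0-u_0)^+\\&\le q'v+q'\beta z+(q'\beta/p')(u_0-y_0)\\&=q'v+(q'\beta/p')(u_0-y^+_0).\end{aligned}$$
This is (K3).

Since $q'(y_1-v)^+\le y^+_1$, condition (K4) will follow from
$$y^+_0\le(1+\beta)\big[V^++(y_1-v)^+\big]. \tag{15}$$
In cases (a) and (b), (14) gives $V^+\ge\beta z+\min(y_1,v)$, which implies (15).

In case (c), $V^+\ge v$. Using (K5), $1/\epsilon\ge\beta$, and $M\le\ell_{q'}(y)\le y_0$, we also get
$$V^+\ge\beta(2z-m)+v+\beta(m-M)\ge\beta(z-y_1)+v .$$
Thus $y^+_0\le V^++\beta v+(1+\beta)(y_1-v)$, which implies (15).

*Step 5: (K5) is preserved.* By (11) and (13),
$$R^+=\beta(z^+-rz)+(q+\eta)\sigma^++rL\ \ge\ \beta(z^+-rz)+\gamma\sigma^++r^2V .$$
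Since $rz\le r'z\le m-z^+$, this gives $R^+\ge\beta(2z^+-m)$. For $R^+\ge0$, it suffices to prove
$$\beta(rz-z^+)\le\gamma\sigma^++r^2V. \tag{16}$$
The hypothesis $r+r'\le1$ gives
$$rz-z^+=(r+r')z-M\le z-M\le m-M .$$
So (16) holds if $M=m$. It also holds in case (c), where $\gamma\sigma^+\ge q(m-M)/\epsilon\ge m-M$.

We are left with cases (a) and (b) when $M<m$. By (5), $M\ge(1-q')y_0$. Therefore
$$z^+\ge\beta z\qquad\text{and}\qquad rz-z^+\le q'y_0-y_1 .$$
The first inequality proves (16) if $\beta\ge r$. So assume $\beta<r\le1/2$. Then $\beta\le p'$ and $\beta^2\le\gamma$.

In case (a), use (K4), $q'\le\gamma$, and (14):
$$\beta(q'y_0-y_1)\le\beta^2y_1+(\beta q'+\beta^2q')V\le\gamma y_1+(r\gamma+r^2)V\le\gamma\sigma^++r^2V .$$

In case (b), note that $\beta=1-q'-r'\le1-q'-r=1-p+\epsilon\le\gamma+\epsilon$. Hence $q'\beta\le q'\gamma+\gamma\epsilon=q\gamma$. By (K3) and (14),
$$\beta(q'y_0-y_1)\le q'\beta\big[v+(u_0-y_0)^+\big]\le\gamma n_0\le\gamma\sigma^+ .$$
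This proves (16). So $\mathcal K$ is a comparison set, and Lemma 2 applies. ∎

### D. Proof of Theorem 1

Part 1 was proved in Section IV-A. For part 2, assume (T1), (T2), and $\rho+\rho'\ge-1$.

If $\rho\ge0$, then $\Gamma(q)=0$, so (T2) forces $p',q'\le q$. Together with (T1), this allows us to apply Lemma 3. If $\rho<0<\rho'$, Lemma 4 applies.

Now let $\rho<0$ and $\rho'\le0$. Test (T2) at $\theta=0$ and at $\theta=q$ gives $\pi\ge\pi'$ and $\pi-q\ge(1-\pi')(p'-q)$. By (1), the latter inequality is $\pi\ge\pi'(1+q-q')$. Hence
$$q'':=q'+\frac{\pi-\pi'}{\pi'}\ \ge\ \max(q,q').$$

If $q''\ge\pi$, then $\pi(1-\pi')\ge\pi'(1-q')=(1-\pi')p'$, so $\pi\ge p'\ge q'$. Lemmas 5 and 3 give $Q\succeq I_\pi\succeq Q'$.

If $q''<\pi$, let $Q''$ be the channel with parameters $q''$ and $p''=\pi(1-q'')/(1-\pi)\le p$. Its ON probability is $\pi$, and $0<r''\le r$. Either $Q''=Q'$, or the pair $(Q'',Q')$ satisfies (8). In both cases $r''\le r'$, by (9). Therefore $r+r''\le1$ and $r''+r'\le1$. Lemmas 5 and 6 give $Q\succeq Q''\succeq Q'$. ∎

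### E. Proof of the corollaries

Let $\pi=\pi'$. Test (T2) holds at $\theta=0$. At $\theta=\max(p,q)$ it says that $p',q'\le\theta$. At $\theta=\min(p,q)$ we have $\Gamma(\theta)=\pi-\theta\le\Gamma'(\theta)$, with equality exactly when $p',q'\ge\theta$. So (T2) holds if and only if $p'$ and $q'$ lie between $p$ and $q$.

If $\rho<0$, this condition implies (T1). If $\rho\ge0$, this condition and (T1) force $p'=p$, and hence $Q'=Q$. This proves Corollary 1; its three special cases follow from (1).

The function $\Gamma$ of the channel $I_b$ is $(b-\theta)^+$. Every channel satisfies
$$(\pi-\theta)^+\le\Gamma(\theta)\le(\max(p,q)-\theta)^+,$$
with equality on the left at $\theta=0$, and with $\Gamma(\theta)>0$ for $\theta<\max(p,q)$. Since $I_b$ has zero correlation, Theorem 1 applies and gives Corollary 2. ∎

## V. Proof of sharpness

Take the channels of Theorem 2. Then $\pi=1/(1+r)$, $\pi'=\pi/(2-r)$, and $r':=-\rho'=p'$. Direct computation gives
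$$r+r'-1=p'-q=\frac{2r^2-r^3}{1+r-r^2},\qquad \kappa:=(1-\pi)r=(1-\pi')(p'-q). \tag{17}$$
So $\rho+\rho'$ lies in the stated range, and (T1) is clear. Test (T2) holds because $\Gamma(0)\ge\Gamma'(0)$, $\Gamma(q)=\kappa=\Gamma'(q)$, and $\Gamma(1)=\Gamma'(1)=0$.

Put $h=2+r-r^2$ and $h'=2+r'-r'^2$. Then
$$h-h'=(r'-r)(r+r'-1)>0 .$$
Consider the Gaussian task with large $a$ and
$$d(e)=\mathbb 1\{|e|>a^{5/2}\},\qquad \lambda=\frac{4q}{1+\kappa h}.$$

### A. Reduction to a deadline problem

Let $A_t$ be the time since the last delivery, counting time $0$ as a delivery. With the estimator of Lemma 1, $E^+_t=\Xi_{t,A_t}$, where $\Xi_{t,j}=\sum_{0\le i<j}a^iW_{t-1-i}$. For $a\ge1$, the standard deviation of $\Xi_{t,j}$ is at most $\sqrt3\,a^2$ when $j\le3$, and at least $a^{j-1}$ when $j\ge4$.

A union bound over $j$ shows that, for every transmission strategy and every $t$,
$$\big|\mathbb E\,d(E^+_t)-\mathbb P(A_t\ge4)\big|\le3\,\mathbb P\big(|W_0|>\sqrt{a/3}\big)+\sum_{j\ge4}a^{7/2-j}.$$
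The right-hand side tends to $0$ as $a\to\infty$. It therefore suffices to separate the two channels, by a margin independent of $a$, under the per-step cost $\lambda U_t+\mathbb 1\{A_t\ge4\}$.

### B. Proof of Theorem 2

A *rate* below is an expected count over $1\le t\le T$ divided by $T$. We omit terms that are $O(1/T)$ uniformly over strategies. Call a delivery *early* if it occurs at most three slots after the previous one. Let:

- $N$ be the rate of transmissions, and $N_0$ the rate of those that follow an OFF slot;
- $D$ be the rate of deliveries, and $D_e$ the rate of early deliveries;
- $B$ be the rate of slots with $S_t=0$ and $A_t\ge3$.

*Lower bound for $Q$.* Each delivery starts a run of at most four slots with $A_t\le3$, and of at most three if the next delivery is early. So the rate of slots with $A_t\ge4$ is at least $1-4D+D_e$.

Given a delivery at time $t-j$, the probability that $S_t=0$ is $(1-\pi)(1-\rho^j)$. The sum of these probabilities over $j=1,2$ is $(1-\pi)h$. Deliveries at both $t-2$ and $t-1$ have rate at most $D_e$. By inclusion-exclusion,
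$$B\le(1-\pi)(1-hD)+D_e . \tag{18}$$
Since $p=1$, every transmission after an OFF slot is delivered, so $N_0\le B+D_e$. Also $D=qN+rN_0$. Hence
$$qN\ge(1+\kappa h)D-\kappa-2rD_e .$$
Since $r\le1/8$, the average cost of every strategy is at least
$$1-4D+D_e+\lambda N\ \ge\ 1-\frac{4\kappa}{1+\kappa h}+(1-8r)D_e\ \ge\ 1-\frac{4\kappa}{1+\kappa h}.$$

*Upper bound for $Q'$.* Transmit exactly when $S_{t-1}=0$ and $A_{t-1}\ge3$. No delivery is early, so both counting bounds above become equalities for $Q'$. Thus
$$N=B=(1-\pi')(1-h'D),\qquad D=p'N,$$
which gives $D=c'/(1+c'h')>0$. By (17),
$$qN=D-(p'-q)N=(1+\kappa h')D-\kappa .$$
The average cost is therefore
$$1-4D+\lambda N=1-\frac{4\kappa}{1+\kappa h}-\frac{4\kappa D(h-h')}{1+\kappa h}.$$
The last fraction is positive and does not depend on $a$. Hence $J(Q')<J(Q)$ for all sufficiently large $a$. ∎

## VI. Conclusion

When $\rho+\rho'\ge-1$, one Gilbert-Elliott channel is better than another for all the remote estimation tasks considered here exactly when its outages are no longer and its forecast is at least as large in the increasing convex order. At a fixed loss rate, negative correlation improves on the memoryless channel in both respects. Positive correlation gives a better forecast but longer outages, so its value depends on the task.

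Problem 1 remains open for $\rho+\rho'<-1$, where the two tests are necessary but, by Theorem 2, not always sufficient. In particular, we have not determined whether the monotonicity in Corollary 1 extends below $\rho=-1/2$.
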